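# Near-Optimal Control of Long Unreliable Pull Flow Shops

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a discrete-time fluid flow shop of $L$ unreliable machines facing a constant demand. The criterion is the long-run average holding and shortfall cost. Each machine is up or down independently from period to period, and its availability exceeds the demand rate by a fixed margin. The shortfall cost and the largest work-in-process cost are held fixed as $L$ grows.

We show that a one-parameter control, which releases material at the demand rate and ignores the buffer contents, is nearly optimal among all feedback controls. For holding costs non-decreasing along the route, it is within $O(L^{1/3})$ of optimal. For equal work-in-process costs, it is within $O(L^{2/9}\log^2L)$. If the machines are also identical, we determine the optimal cost up to $o(L^{1/3})$. Its second term, and an asymptotically optimal safety stock, are of scale $L^{1/3}$ and are given by the Tracy–Widom distribution $F_1$.

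We also obtain the weaker bound $O(L^{1/2}\log^2L)$ for two-state Markov machines whose transition probabilities are bounded away from zero.

## 1 Introduction

A production line holds stock to protect its output from machine failures. One must decide how much to hold, where to hold it, and how to react to each failure. Perkins and Kumar [1] determined the optimal control of a pull flow shop with reliable machines. They closed by suggesting bounds for machines with rare or brief failures, and by asking for an analysis of policies which aim at fixed stock levels.

For one unreliable machine, the optimal control was found by Akella and Kumar [2] and Bielecki and Kumar [3]. For several machines, dynamic programming characterizes it [4], and it has been computed numerically for two stations [5]. Asymptotically optimal controls are known for a fixed number of machines, as failures and repairs become fast [6] or, in capacitated inventory lines, as the shortfall cost grows [7]. We know of no earlier determination of the optimal cost as the number of unreliable machines grows.

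In this paper, we treat that problem for Bernoulli machines, the standard model of brief failures [8]. Suppose that all machines have availability $p<1$ and that the demand rate is $d<p$. Let work in process cost $c$ per unit and period, finished goods at least $c$, and shortfall $c_L^-$. We prove that the optimal average cost, over all feedback controls, is

$$J^*=c\rho L+c\sigma\,E[\chi\mid\chi>\zeta]\,L^{1/3}+o(L^{1/3}),\tag{1}$$

where $\chi$ has the Tracy–Widom distribution $F_1$ of the Gaussian orthogonal ensemble, and

$$\rho=\frac{d(1-p)}{p-d},\qquad \sigma=\frac{[p(1-p)d^2(1-d)^2/4]^{1/3}}{p-d},\qquad F_1(\zeta)=\frac{c_L^-}{c+c_L^-}.\tag{2}$$

This cost is attained by keeping cumulative releases $\rho L+\sigma\zeta L^{1/3}$ units ahead of cumulative demand. Thus the safety stock scales as the cube root of the length of the line. Moreover, observing every buffer and machine does not improve even the second term.

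The main difficulty is the lower bound. A controller who knows the future failures does gain an amount of order $L^{1/3}$, so a hindsight bound cannot give (1). Instead, we divide the line into sections of growing length, and use them to select a nearly worst chain of failures. The selection examines nothing that happened more than a bounded time before the chain starts. No controller can therefore prepare for it. This argument also applies to machines with different availabilities.

Long lines *without* control have been studied extensively; see [9] and [10]. The path problem that arises here is the model of Seppäläinen [11] and Johansson [12]. The distribution $F_1$ is known to govern related point-to-line problems [13], including tandem Brownian queues [14]. Our contribution is to show that it governs the *optimal cost*. The closest result in spirit is that of Goldberg et al. [15], who show that constant orders become optimal in a lost-sales model with a long fixed lead time. In our problem there is no fixed lead time, and material can cross the whole line in one period.

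## 2 System Description

We use the flow shop of [1], in discrete time. There are $L\ge2$ machines $M_0,\dots,M_{L-1}$ in tandem, and $M_0$ has unlimited raw material. In period $t$, the capacity $\mu_i(t)$ of $M_i$ is $1$ with probability $p_i$, and $0$ otherwise. The capacities are independent, and we define them for all integers $t$. The demand is $d$ per period. We assume, for some $\gamma>0$, that

$$d\ge\gamma\qquad\text{and}\qquad d+\gamma\le p_i\le1\ \text{ for all } i.$$

A *control* $u$ chooses real production amounts $u_i(t)\in[0,\mu_i(t)]$ for $t\ge1$. These may depend on all capacities up to and including period $t$, and on independent randomization. Let $Y_i(t)$ be the cumulative production of $M_i$, and let $y_i(t):=Y_i(t)-dt$. The system starts empty. The buffer feeding $M_i$, for $1\le i\le L-1$, has level $x_i=y_{i-1}-y_i$, which must be non-negative. The output buffer has level $x_L=y_{L-1}$, of either sign.

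The costs satisfy $0=c_0\le c_1\le\dots\le c_{L-1}\le c_L^+$, with $c:=c_{L-1}>0$ and $c_L^->0$. We wish to minimize

$$J(u):=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\Big[\sum_{i=1}^{L-1}c_ix_i(t)+c_L^+x_L^+(t)+c_L^-x_L^-(t)\Big].$$

Let $J^*:=\inf_uJ(u)$. Put $h_i:=c_{i+1}-c_i$ for $0\le i\le L-2$, so that $\sum_i h_i=c$, and put $\theta:=c/(c+c_L^-)$. The cost in a period is then

$$\sum_{i=0}^{L-2}h_i\big(y_i+\theta^{-1}x_L^-\big)+(c_L^+-c)\,x_L^+.\tag{3}$$

Sharing the shortfall cost among echelons in this way is a device of Chen and Zheng [16].

Throughout, $K$ denotes a positive constant depending only on $\gamma$ and $\theta$. Its value may change from one occurrence to the next.

A *segment* $I=[i,j]$ is a set of consecutive machines. Define

$$N_I:=2+\sum_{i\in I}(1-p_i),\qquad R_I(a):=\sum_{i\in I}\frac{a(1-p_i)}{p_i-a},\qquad R_I:=R_I(d),\qquad\tau_I:=R_I'(d).$$

Then $\gamma^2\tau_I\le N_I\le\tau_I+2$ and $R_I\le KN_I$. Also $0\le R_I''(a)\le KN_I$ for $0\le a\le d+\gamma/2$. Our bounds depend on the length of the line only through $N_{[0,L-1]}\le L+2$, which is essentially the mean number of failed machines. They therefore improve when failures are rare.

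Finally, for an integrable random variable $V$, define the newsvendor value

$$\Phi(V):=\min_z\big\{z+\theta^{-1}E(V-z)^+\big\}.$$

The minimum is attained at any $(1-\theta)$-quantile of $V$. The functional $\Phi$ is monotone and commutes with adding constants. It satisfies $\Phi(V)\ge EV$ and $\Phi(V+V')\le\Phi(V)+\theta^{-1}E(V')^+$.

## 3 The Base-Stock Control

A *path* in $I$ from time $t$ to time $s\ge t$ is a sequence $i_{t+1}\le\dots\le i_s$ of machines in $I$. Its capacity is $\sum_{r=t+1}^s\mu_{i_r}(r)$. Let $C_I(t,s)$ be the least capacity of such a path, and define

$$X_I(t,s):=d(s-t)-C_I(t,s),\qquad X_I(k):=X_I(-k,0),\qquad S_I:=\sup_{k\ge0}X_I(k).$$

We call $S_I\ge0$ the *deficit* of the segment.

There are at most $(k+1)^L$ paths of duration $k$. For fixed $L$, Hoeffding's inequality therefore shows that

$$P\big(C_I(0,k)\le(d+\gamma/2)k\big)\ \text{ decays exponentially in } k.\tag{4}$$

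In particular $S_I$ is integrable, and $ES_I\le K$ if $I$ is a single machine.

**Lemma 1** *Let $I=[i,j]$.*

*(a) Under every control, $y_j(s)\le y_i(t)-X_I(t,s)$ for $0\le t\le s$.*

*(b) Suppose the machines of $I$ start empty, receive a non-decreasing cumulative input $Z(t)$ with $Z(0)=0$, and always produce as much as they can. Then their cumulative output at time $s$ is $\min_{0\le t\le s}\{Z(t)+C_I(t,s)\}$.*

**Proof:** Take any path, and put $i_t:=i$. Then $Y_{i_r}(r)\le Y_{i_{r-1}}(r-1)+\mu_{i_r}(r)$ and $Y_j(s)\le Y_{i_s}(s)$. Summing gives (a). Part (b) follows by unrolling the recursion $Y_l(s)=\min\{Y_{l-1}(s),\,Y_l(s-1)+\mu_l(s)\}$, with $Z$ in place of $Y_{i-1}$. □

For $z\ge0$, the *base-stock control* $u^z$ lets every machine produce as much as it can, subject only to

$$Y_0(t)\le dt+z\qquad\text{and}\qquad Y_{L-1}(t)\le dt.$$

It aims the total stock $x_1+\dots+x_L=y_0$ at $z$, and holds no finished goods. No machine needs information from the machines downstream of it. As is usual for such policies (see Glasserman [17]), its cost can be expressed through deficits.

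**Lemma 2** *With $S=S_{[0,L-1]}$,*

$$J(u^z)\le c\big[z+\theta^{-1}E(S-z)^+\big]-\sum_{i=0}^{L-2}h_i\,ES_{[0,i]}+Kc.$$

**Proof:** Apply Lemma 1(b) with $Z(t)=dt+z$ for $t\ge1$. For $i\le L-2$, it gives

$$-y_i(s)=\max\Big\{\max_{1\le t\le s}X_{[0,i]}(t,s)-z,\ X_{[0,i]}(0,s)\Big\}.$$

For $i=L-1$, the constraint $Y_{L-1}(t)\le dt$ adds a third term, $\max_{t\le s}X_{[L-1,L-1]}(t,s)$ over $t\ge 0$, to this maximum. By (4), the second term has no effect on expectations as $s\to\infty$. Hence $Ey_i(s)\to z-ES_{[0,i]}$ for $i\le L-2$, and $\limsup_sEx_L^-(s)\le E(S-z)^++ES_{[L-1,L-1]}$. Since $x_L^+=0$, the result follows from (3). □

## 4 The Deficit of a Segment

In this section we fix a segment and drop the subscript $I$. We will show that $S$ is within order $N^{1/3}$ of $R$, and is typically attained by a path whose duration is within order $N^{2/3}$ of $\tau$.

The tool is the stationary line with Bernoulli input of Hsu and Burke [18]. The change of measure in part (b) below adapts an argument of Rains [19] and of Emrah, Janjigian and Seppäläinen [20].

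**Lemma 3** *(a) Let $W$ be a random walk with centered Bernoulli$(d)$ steps and $W(0)=0$, independent of the capacities. Then $E\sup_{k\ge0}[X(k)+W(k)]=R$.*

*(b) Let $0<a<\min_{i\in I}p_i$, and define $a_s$ by $\frac{a_s}{1-a_s}=e^{-s}\frac a{1-a}$. For $\lambda>0$ and any integer $m\ge0$,*

$$\log E\exp\Big(\lambda\max_{0\le k\le m}[X(k)+(a-d)k]\Big)\le\int_0^\lambda\big[R(a_s)+m(a-a_s)\big]\,ds.$$

**Proof:** Feed the segment with independent Bernoulli$(a)$ arrivals, and let every machine produce as much as it can. Put $r_i(a):=a(1-p_i)/((1-a)p_i)$.

Suppose the queue at $M_i$ has the law $\nu(n)=(1-r_i)r_i^n$, and receives an independent Bernoulli$(a)$ arrival. The law $\nu$ is stationary. The probability that a part departs and $n$ parts remain is $p_i[a\nu(n)+(1-a)\nu(n+1)]=a\nu(n)$. So the departure is Bernoulli$(a)$, and is independent of the new queue. By induction along the segment, the product of these geometric laws is stationary. Its mean total content is $R(a)$.

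Let $Q(t)$ be the total content, and let $A(t,m)$ count the arrivals in periods $t+1,\dots,m$. Put $G:=\max_{0\le t\le m}[A(t,m)-C(t,m)]\ge 0$. For any initial queues,

$$G\le Q(m)\le G+\big(Q(0)+A(0,m)-C(0,m)\big)^+.\tag{5}$$

The first inequality holds because, as in Lemma 1(a), the output up to time $m$ is at most $Q(0)+A(0,t)+C(t,m)$. For the second, move the initial content to the first queue, which can only reduce the output, and apply Lemma 1(b).

For (a), take the stationary line with $a=d$, and let $m\to\infty$ in (5). The mean of the last term tends to zero by (4).

For (b), draw the initial queues from the stationary law for the rate $a_\lambda$, but use arrivals of rate $a$. The likelihood ratio of these arrivals, relative to the rate $a_\lambda$, is $e^{\lambda A(0,m)}\big(\frac{1-a}{1-a_\lambda}\big)^m$. Since $e^\lambda r_i(a_\lambda)=r_i(a)<1$, stationarity gives

$$Ee^{\lambda(Q(m)-A(0,m))}=\Big(\frac{1-a}{1-a_\lambda}\Big)^m\prod_{i\in I}\frac{1-r_i(a_\lambda)}{1-r_i(a)}=\exp\int_0^\lambda[R(a_s)-ma_s]\,ds.$$

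The last equality is checked by differentiating logarithms in $\lambda$. By (5), the conditional mean of $Q(m)-A(0,m)$, given the capacities, is at least $\max_{0\le t\le m}[a(m-t)-C(t,m)]-am$. Jensen's inequality now gives (b). □

For $w\ge0$, the *window* of size $w$ is the set of integers $k\ge0$ with $|k-\tau|<wN^{2/3}$. Let $V^w$ be the maximum of $X(k)$ inside the window, and let $U^w$ be its supremum outside. Thus $S=\max\{V^w,U^w\}$ and $U^0=S$. Put $N_0:=(8/\gamma)^3$.

**Lemma 4** *For every segment,*

$$E|S-R|\le KN^{1/3}.\tag{6}$$

*If $N\ge N_0$ and $0\le w\le N^{1/3}$, then*

$$E\exp\big((U^w-R)/N^{1/3}\big)\le Ke^{-w^2/K}.\tag{7}$$

**Proof:** Suppose first that $N\ge N_0$, and put $\lambda:=N^{-1/3}$. For each integer $j$, let $B_j$ be the set of integers $k\ge0$ with $jN^{2/3}\le k-\tau<(j+1)N^{2/3}$.

Consider a non-empty $B_j$, with largest element $m$, and let $2\le v\le\gamma N^{1/3}/4$. Take $a=d+v\lambda$ if $j\ge0$, and $a=d-v\lambda$ if $j<0$. For $k\in B_j$ we have $\lambda|a-d|(m-k)\le v$. Lemma 3(b) therefore gives

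$$\log E\exp\big(\lambda\max_{B_j}X\big)\le v+\int_0^\lambda\big[R(a_s)-m(a_s-d)\big]ds.$$

Since $|a_s-a|\le\lambda$, the difference $a_s-d$ has the sign of $a-d$, and its size lies between $(v-1)\lambda$ and $(v+1)\lambda\le\gamma/2$. By Taylor's theorem, the integrand is at most

$$R-(m-\tau)(a_s-d)+KN(a_s-d)^2.$$

Also $(m-\tau)(a_s-d)\ge(|j|-1)N^{2/3}(v-1)\lambda$. Hence, for a constant $K_1$,

$$\log E\exp\big(\lambda(\max_{B_j}X-R)\big)\le-(v-1)(|j|-1)+K_1v^2.\tag{8}$$

Only blocks with $|j|\ge w-1$ contribute to $U^w$. Let $\eta:=\min\{\gamma/4,1/(8K_1)\}$. If $w\ge2/\eta$, we take $v=\eta w$ and sum over these blocks, obtaining the bound $Ke^{-\eta w^2/8}$. For smaller $w$, we take $v=2$ and sum over all blocks. This proves (7). The case $w=0$ gives $E(S-R)^+\le KN^{1/3}$.

Next we bound $ES$ from below. Put $\widetilde W(k):=W(k)-W(\lceil\tau\rceil)$. Since $EW(\lceil\tau\rceil)=0$, Lemma 3(a) gives

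$$R=E\sup(X+\widetilde W)\le\tfrac12ES+\tfrac12E\sup(X+2\widetilde W).\tag{9}$$

Each block $B_j$ lies on one side of $\lceil\tau\rceil$, within distance $(|j|+1)N^{2/3}+1$. Doob's $L^2$ inequality for $e^{\lambda\widetilde W}$, together with Hoeffding's lemma, gives $E\exp(2\lambda\max_{B_j}\widetilde W)\le Ke^{|j|/2}$. By independence and (8) with $v=2$,

$$E\exp\big(\lambda(\sup(X+2\widetilde W)-R)\big)\le\sum_jKe^{-|j|/2}\le K.$$

So $E\sup(X+2\widetilde W)\le R+KN^{1/3}$, and (9) yields $ES\ge R-KN^{1/3}$. This proves (6) when $N\ge N_0$.

If $N<N_0$, Lemma 3(a) and Jensen's inequality give $0\le ES\le R\le K$, and (6) again holds. □

Restricting the duration of a path to a window therefore loses little.

**Lemma 5** *(a) If $N\ge N_0$ and $w=N^{1/3}/16$, then $EV^w\ge R-KN^{1/3}$.*

*(b) There is $N_1=N_1(\gamma,\theta)$ such that, if $N\ge N_1$ and $w=\log N$, then $\Phi(V^w)\ge\Phi(S)-K$.*

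**Proof:** Let $N\ge N_0$ and $1\le w\le N^{1/3}$. For any $y>0$, the event $V^w\ne S$ implies that $U^w\ge R-yN^{1/3}$ or $S<R-yN^{1/3}$. Take $y=w^2/(2K)$, with $K$ as in (7). Markov's inequality, applied to (7) and (6), gives

$$P(V^w\ne S)\le K/w^2.\tag{10}$$

For (a), note that $X(k)\ge-k$, so $R-V^w\le KN$. Hence $E(R-V^w)\le E|R-S|+KN/w^2\le KN^{1/3}$.

For (b), let $z$ be a $(1-\theta)$-quantile of $V^w$. For large $N$, (10) gives $P(S\le z)\ge(1-\theta)/2$. Then (6) forces $z\ge R-KN^{1/3}$. By (7),

$$E(U^w-z)^+\le N^{1/3}E\exp\big((U^w-z)/N^{1/3}\big)\le KN^{1/3}e^{-(\log N)^2/K}\le K.$$

Since $(S-z)^+\le(V^w-z)^++(U^w-z)^+$, we obtain $\Phi(S)\le\Phi(V^w)+K$. □

## 5 The Sections

We now bound the cost of an arbitrary control $u$ with $J(u)<\infty$. In view of (3), define

$$\Gamma_i(T):=\frac1T\sum_{s=1}^TE\big[y_i(s)+\theta^{-1}x_L^-(s)\big].$$

This is non-negative, since $y_i\ge-x_L^-$.

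Because $J(u)<\infty$, there is a sequence of horizons $T\to\infty$ along which $Ex_L^-(T)$ is bounded. All limits in $T$ below are taken along this sequence. For each fixed $k$,

$$\liminf_T\frac1T\sum_{s=k+1}^TE[y_i(s)-y_i(s-k)]\ge0.\tag{11}$$

Indeed, the sum telescopes, and each of its $k$ final terms satisfies $y_i(s)\ge-x_L^-(T)-k$.

Lemma 1(a) holds for every starting time $t$, and we would like to choose the worst one. However, $y_i(t)$ is correlated with the event that $t$ is the worst choice. The following lemma removes this correlation.

**Lemma 6** *Partition $[i,L-1]$ into consecutive segments $I_1,\dots,I_n$, called sections, numbered from upstream to downstream. Let $\Lambda$ and $m_j^-\le m_j^+$ be non-negative integers with*

$$m_j^+-m_j^-\le\Lambda+m_1^-+\dots+m_{j-1}^-\qquad\text{for }1\le j\le n.\tag{12}$$

*Let $V_j:=\max\{X_{I_j}(k):m_j^-\le k\le m_j^+\}$. Then*

$$\liminf_T\Gamma_i(T)\ge\Phi(V_n)+\sum_{j<n}EV_j-\Lambda.$$

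**Proof:** Fix $s>\Lambda+\sum_jm_j^+$. We build a path backwards from $t_n:=s$. Given $t_j$, let $k_j$ be the smallest maximizer of $X_{I_j}(t_j-k,t_j)$ over $m_j^-\le k\le m_j^+$. Let $\widehat V_j$ be the maximum, and put $t_{j-1}:=t_j-k_j$.

The time $t_j$ depends only on the capacities of the sections downstream of $I_j$. Hence the $\widehat V_j$ are independent, and $\widehat V_j$ has the law of $V_j$. Applying Lemma 1(a) in each section gives

$$-x_L(s)\ge\sum_j\widehat V_j-y_i(t_0)\ge\sum_j\widehat V_j-\Lambda-y_i(t_0-\Lambda).\tag{13}$$

Let $\varphi$ equal $1$ above a $(1-\theta)$-quantile of $V_n$, and $0$ below it. Choose its value in $[0,1]$ at the quantile so that $E\varphi(V_n)=\theta$. Then $E[\varphi(V_n)V_n]=\theta\Phi(V_n)$. Since $x_L^-(s)\ge-\varphi(\widehat V_n)x_L(s)$, (13) yields

$$\theta^{-1}Ex_L^-(s)\ge\Phi(V_n)+\sum_{j<n}EV_j-\Lambda-\theta^{-1}E\big[\varphi(\widehat V_n)\,y_i(t_0-\Lambda)\big].\tag{14}$$

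Now fix a possible value $\kappa$ of $(k_1,\dots,k_n)$. This fixes all the times $t_j$. The random variable

$$\varphi(\widehat V_n)\,\mathbf 1\{(k_1,\dots,k_n)=\kappa\}$$

involves the capacities of section $I_j$ only in periods later than $t_j-m_j^+$. By (12),

$$t_j-m_j^+\ge t_0+m_1^-+\dots+m_j^--m_j^+\ge t_0-\Lambda.$$

So this variable depends only on periods later than $t_0-\Lambda$. It is therefore independent of the value of $y_i$ at that fixed time.

Summing over $\kappa$, we find that

$$\theta^{-1}E\big[\varphi(\widehat V_n)\,y_i(t_0-\Lambda)\big]=\sum_k\pi(k)\,Ey_i(s-k),$$

where $\pi(k):=\theta^{-1}E\big[\varphi(\widehat V_n)\mathbf 1\{\Lambda+\sum_jk_j=k\}\big]$. This $\pi$ is a finitely supported probability distribution which does not depend on $s$. Add $Ey_i(s)$ to both sides of (14), average over $s$, and use (11). □

## 6 The Lengths of the Sections

Condition (12) says that the time needed to cross the earlier sections must cover the window of the next one. Sections that double in length have this property, and soon cover the window of the entire remaining line.

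**Lemma 7** *Let $I=[i,L-1]$ and $N=N_I$. Then*

$$\liminf_T\Gamma_i(T)\ge\Phi(S_I)-KN^{2/9}\log^2N.$$

**Proof:** If $N$ is bounded by a constant, the claim holds because $\Gamma_i\ge0$ and $\Phi(S_I)\le ES_I/\theta\le K$. So let $N$ be large.

Put $\Lambda:=\lceil N_0/\gamma^2\rceil$, and let $n\ge2$ be the least integer with $2^{n-1}\Lambda\ge2N^{2/3}\log N$. For $j=1,\dots,n-1$ in turn, let $I_j$ be the shortest initial run of the remaining machines with $\tau_{I_j}\ge2^j\Lambda$. Each machine contributes at most $\gamma^{-2}\le\Lambda$ to $\tau$, so

$$2^j\Lambda\le\tau_{I_j}\le2^{j+1}\Lambda\qquad\text{and}\qquad N_0\le N_{I_j}\le2\tau_{I_j}.$$

The union $H$ of these sections has $N_H\le KN^{2/3}\log N$. For large $N$, the construction is therefore possible, and the remaining machines form a section $I_n$ with $N_{I_n}\ge N/2\ge N_1$.

For $j<n$, let $[m_j^-,m_j^+]$ be the window of Lemma 5(a) for $I_j$. Its half-width is at most $N_{I_j}/16\le\tau_{I_j}/8$. Hence $m_j^-\ge2^{j-1}\Lambda$ and $m_j^+-m_j^-\le2^{j-1}\Lambda$. For $I_n$, use the window of Lemma 5(b), whose width is at most $2^{n-1}\Lambda$ by the choice of $n$. The right side of (12) is at least $2^{j-1}\Lambda$ for every $j$, so (12) holds.

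The errors in Lemma 5(a) are dominated by a geometric series. Lemmas 5 and 6 thus give

$$\liminf_T\Gamma_i(T)\ge\Phi(S_{I_n})+R_H-KN_H^{1/3}.\tag{15}$$

It remains to compare this with $\Phi(S_I)$. By Lemma 5(b), $\Phi(S_I)\le\Phi(V)+K$, where $V$ is a maximum of $X_I(k)$ over durations $k\le KN$. Splitting a path at the time when it leaves $H$ gives

$$V\le S_{I_n}+D,\qquad\text{where}\quad D:=\max_{-KN\le t\le0}\ \sup_{t'\le t}X_H(t',t).$$

The variable $D$ is the maximum of at most $KN+1$ variables, each distributed as $S_H$. By Jensen's inequality and (7) with $w=0$, we have $E(D-R_H)^+\le KN_H^{1/3}\log N$. Therefore

$$\Phi(S_I)\le\Phi(S_{I_n})+R_H+KN_H^{1/3}\log N.$$

Combining this with (15) and the bound on $N_H$ completes the proof. □

## 7 Near-Optimality of the Base-Stock Control

From here on, $N$, $R$, $\tau$, $X$ and $S$ refer to the whole line. By (3) and Lemma 7,

$$J^*\ge\sum_{i=0}^{L-2}h_i\,\Phi(S_{[i,L-1]})-KcN^{2/9}\log^2N.\tag{16}$$

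**Theorem 1 (Non-Decreasing Holding Costs)** *Under the assumptions of Section 2, both $J^*$ and the base-stock cost $J(u^R)$ lie within $KcN^{1/3}$ of*

$$\sum_{j=1}^{L-1}c_j\,\frac{d(1-p_j)}{p_j-d}.$$

**Proof:** The displayed sum equals $\sum_ih_iR_{[i+1,L-1]}$. By (6),

$$\Phi(S_{[i,L-1]})\ge ES_{[i,L-1]}\ge R_{[i+1,L-1]}-KN^{1/3},$$

so (16) gives the lower bound on $J^*$. Lemma 2 with $z=R$, together with (6), gives $J(u^R)\le\sum_ih_i(R-R_{[0,i]})+KcN^{1/3}$. This is the upper bound. □

When work in process costs the same everywhere, the bounds meet well below the scale $N^{1/3}$.

**Theorem 2 (Equal Work-in-Process Costs)** *Under the assumptions of Section 2, suppose that $c_1=\dots=c_{L-1}=c$. Let $z$ be a $(1-\theta)$-quantile of $S$. Then*

$$c\,\Phi(S)-KcN^{2/9}\log^2N\ \le\ J^*\ \le\ J(u^z)\ \le\ c\,\Phi(S)+Kc.$$

**Proof:** Here $h_0=c$, and all other $h_i$ vanish. Apply (16) and Lemma 2. □

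## 8 Identical Machines: The Optimal Cost to Second Order

Now let $p_i=p$ for all $i$, with $0<d<p<1$ fixed. Then $R=\rho L$, and $N$ is of order $L$. We use two published results. Let $\mathcal A$ denote the stationary Airy$_2$ process.

The first is due to Dauvergne, Nica and Virág [21, Theorem 1.5 and Section 6], and concerns the Seppäläinen–Johansson model. Let $f(m):=(\sqrt{mp}-\sqrt{L(1-p)})^2$. Let $m=m_L$ be integers with $m/L$ tending to a limit greater than $(1-p)/p$, and let $\bar f$ be the tangent line to $f$ at $m$. With derivatives taken at $m$, define

$$\ell^3:=\frac{2f'(1-f')}{(f'')^2},\qquad b^3:=\frac{[f'(1-f')]^2}{2f''}.$$

Then, with $k=m+\lfloor\ell x\rfloor$,

$$\frac{\bar f(k)-C_{[0,L-1]}(0,k)}{b}\ \Longrightarrow\ \mathcal A(x)-x^2\tag{17}$$

in distribution, uniformly for $x$ in compact sets.

The second is due to Johansson [22]; see [23] for this normalization:

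$$P\Big(\sup_x\,[\mathcal A(x)-x^2]\le y\Big)=F_1(4^{1/3}y).\tag{18}$$

The distribution function $F_1$ is continuous and strictly increasing.

**Theorem 3 (The Optimal Cost of a Long Line)** *Fix $0<d<p<1$ and $c,c_L^->0$. Suppose that all machines have availability $p$, and that $c_1=\dots=c_{L-1}=c\le c_L^+$. Define $\rho,\sigma,\zeta$ by (2), and let $\chi$ have distribution $F_1$. Then, as $L\to\infty$,*

$$J^*=c\rho L+c\sigma\,E[\chi\mid\chi>\zeta]\,L^{1/3}+o(L^{1/3}).$$

*The base-stock control with $z=\rho L+\sigma\zeta L^{1/3}$ has cost $J^*+o(L^{1/3})$.*

**Proof:** We have $\tau=Lp(1-p)/(p-d)^2$, and direct calculation gives

$$f(\tau)=d\tau-R,\qquad f'(\tau)=d,\qquad f''(\tau)=\frac{(p-d)^3}{2Lp(1-p)}.$$

Take $m=\lceil\tau\rceil$. Then $\ell$ is of order $L^{2/3}$, and $b\sim4^{1/3}\sigma L^{1/3}$. Also $\bar f(k)=dk-R+o(1)$, uniformly for $x$ in compact sets.

Reversing time and the order of the machines shows that $C(-k,0)$ and $C(0,k)$ have the same law as processes in $k$. By (17), $(X(k)-R)/b$ therefore converges to $\mathcal A(x)-x^2$ on compact sets. By (7), for every $y$,

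$$\lim_{w\to\infty}\ \limsup_{L\to\infty}P\big(U^w\ge R-yL^{1/3}\big)=0.$$

Hence the suprema over all durations also converge. By (18),

$$\widehat S_L:=\frac{S-\rho L}{\sigma L^{1/3}}\ \Longrightarrow\ \chi.$$

By (7) with $w=0$, the positive parts of the $\widehat S_L$ are uniformly integrable. Thus $E(\widehat S_L-\zeta_L)^+\to E(\chi-\zeta)^+$ whenever $\zeta_L\to\zeta$. The $(1-\theta)$-quantiles of $\widehat S_L$ converge to $\zeta$, so

$$\Phi(\widehat S_L)\to\zeta+\theta^{-1}E(\chi-\zeta)^+=E[\chi\mid\chi>\zeta].$$

Theorem 2 now gives the expansion of $J^*$. The last assertion follows from Lemma 2, on taking $\zeta_L=\zeta$. □

**Example 1** *Setting the stock level.*

Let $p=0.95$, $d=0.9$ and $c_L^-=19c$. Then $\rho=0.9$, $\sigma\approx0.916$ and $\zeta=F_1^{-1}(0.95)\approx0.979$. Theorem 3 prescribes $z\approx0.9L+0.90L^{1/3}$. For other cost ratios the correction can be negative. Since $F_1(0)\approx0.83$, this happens when $c_L^-/(c+c_L^-)$ is below about $0.83$. □

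**Example 2** *Foresight changes the second term.*

In the setting of Theorem 3, suppose the future capacities were known. Replace the release target $dt+z$ by

$$Z(t):=\sup_{s\ge t}\,[ds-C_{[0,L-1]}(t,s)].$$

This is non-decreasing, and $Z(t)-dt$ has the law of $S$. Also $Z(t)+C_{[0,L-1]}(t,s)\ge ds$ for all $s\ge t$. The proof of Lemma 2 then bounds the cost by

$$cES+Kc\le c\rho L+c\sigma(E\chi)L^{1/3}+o(L^{1/3}).$$

Since $E\chi<E[\chi\mid\chi>\zeta]$, knowledge of the future saves at least a constant multiple of $L^{1/3}$. By Theorem 2, knowledge of the entire past and present saves only $O(L^{2/9}\log^2L)$. □

## 9 Markovian Machines

For machines with memory and unequal speeds, the product form used in Lemma 3 is not available. A cruder argument still shows that the base-stock control is optimal to first order, provided that $c_1/c$ stays bounded away from zero.

**Theorem 4** *Keep the costs of Section 2, and let $d\ge\gamma$. Suppose the capacities $\mu_i(\cdot)$ are independent stationary two-state Markov chains, with values $0$ and $\bar\mu_i\le1$. Suppose all transition probabilities are at least $\gamma$, and $E\mu_i(t)\ge d+\gamma$. Then, for some $z\ge0$,*

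$$J(u^z)-J^*\le KcL^{1/2}\log^2L,\qquad\text{while}\qquad J^*\ge c_1(L/K-1).$$

**Proof:** Two copies of one chain can be coupled to meet with probability at least $\gamma$ in each period. So the Doob martingale of the capacity of a fixed path has increments at most $K$. By Azuma's inequality, a path of duration $k$ has capacity at most $(d+\gamma/2)k$ with probability at most $e^{-k/K}$. Thus (4), Lemmas 1 and 2, and (11) remain valid.

There are at most $\binom{k+L}{L}$ paths of duration $k$. Hence there is an integer $k_0$, with $L\le k_0\le KL$, such that $P(X_I(k)>0)\le e^{-k/K}$ for all $k\ge k_0$ and all $I$. Durations beyond $k_0$ therefore contribute at most $K$ to $ES_I$.

Next, reveal the states of all the machines one period at a time. Two coupled copies of the whole line differ in at most $K\log L$ periods on average. Each such period changes $X_I(t,s)$ by at most $1$. So the Doob martingale of $X_I(t,s)$ has increments at most $K\log L$. Let $\Delta$ be the maximum of $|X_I(t,s)-EX_I(t,s)|$ over all segments $I$ and all $-k_0\le t\le s\le0$. Azuma's inequality and a union bound give $E\Delta\le KL^{1/2}\log^2L$.

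Put $g_I:=\max_{0\le k\le k_0}EX_I(k)$. Then $E|S_I-g_I|\le E\Delta+K$. Splitting a path at the time when it leaves $[0,i]$ gives

$$g_{[0,L-1]}\le g_{[0,i]}+g_{[i+1,L-1]}+2E\Delta.$$

Lemma 2 with $z=g_{[0,L-1]}$ now yields

$$J(u^z)\le\sum_ih_i\,g_{[i+1,L-1]}+KcL^{1/2}\log^2L.$$

On the other hand, the cost in each period is at least $\sum_ih_i(y_i-y_{L-1})$. By Lemma 1(a), every control satisfies $Ey_{L-1}(s)\le Ey_i(s-k)-EX_{[i+1,L-1]}(k)$ for $s\ge k$. With (11), this gives

$$J^*\ge\sum_ih_i\,g_{[i+1,L-1]},$$

which proves the first claim.

For the second, choose the least integer $q$ with $(1-\gamma)^q\le\gamma/2$. Form $k=\lfloor(L-1)/q\rfloor$ consecutive groups of $q$ machines in $[1,L-1]$. In its $r$-th period, let a path use a failed machine of the $r$-th group, if there is one, and any machine of that group otherwise. Each machine is down with probability at least $\gamma$, so $g_{[1,L-1]}\ge k\gamma/2$. Since $h_0=c_1$, the claim follows. □

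## 10 Concluding Remarks

For long flow shops of Bernoulli machines with spare capacity and constant demand, we have shown that a single base-stock level is nearly optimal among all feedback controls. For identical machines and equal work-in-process costs, we have determined the optimal cost to second order.

Several questions remain. When the holding costs increase along the route, Theorem 1 gives the optimal cost up to $O(L^{1/3})$, but we have not determined the coefficient of that term. It may then pay to hold material back at intermediate machines, as the deferral times of [1] do in the reliable case. We also do not claim that the exponent $2/9$ is sharp, and it would be useful to know the true value of feedback.

We expect an expansion of the form (1) for identical Markovian machines, but have proved only Theorem 4 for them. Finally, our results do not cover re-entrant lines, or the performance of the policies mentioned in [1] which aim each buffer at its own level.
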